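\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{hyp}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\bpfof}[1]{\noindent{\sc Proof of #1} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Online Learning with Operator-valued Kernels:\\ the Limits of Kernel--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online least squares regression with a bounded operator-valued kernel and bounded outputs, measuring regret over $T$ rounds against the unit ball of the associated Hilbert space. The algorithm ONORMA avoids inverting the block kernel matrix: it only multiplies vectors by blocks $K(x_j,x_i)$ with $i\le j$. We determine what this saving costs in the worst case, when the kernel is accessible only through products with vectors and the output dimension is large compared with the number of products. Our first result gives, for each $T$, kernels with minimax regret $O(\log T)$ on which every algorithm restricted to these blocks, randomized or not, has worst-case regret $\Omega(\sqrt T)$. We then allow $q$ multiplications by the whole block kernel matrix in each round. Over the kernels with minimax regret at most $V$, where $V\ge100\log T$, the best guarantee is $\min\{\sqrt T,\,V+(V^2T/q^2)^{1/3}\}$ up to logarithmic factors. Neither gap exists for scalar-valued kernels.
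\end{abstract}

\section{Introduction}

Operator-valued kernels are a standard tool for learning a function whose values lie in a Hilbert space $\y$ \citep{micchelli05}. They are expensive to use. With $t$ examples and $\dim\y=d$, the kernel matrix has size $td\times td$, and for functional outputs its blocks cannot even be stored. \citet{audiffren13} proposed to avoid this cost by learning online. Their algorithm ONORMA, an extension of NORMA \citep{kivinen04}, inverts nothing and accepts non-separable kernels. It applies the blocks $K(x_t,x_i)$, $i<t$, to stored coefficients and adds the results. They bound its excess regularized cumulative error after $T$ rounds by $O(\sqrt T)$, independently of $d$. For least squares, a clipped form of the same update has regret $O(\sqrt T)$ against the unit ball.

For some kernels no algorithm has regret below $\sqrt T$ \citep{vovk06}. For many others, ridge regression and its variants do much better, down to logarithmic regret \citep{vovk01,azoury01,gammerman04,zhdanov13}. These methods solve the linear system that ONORMA was designed to avoid. In the scalar-valued case, much of their cost can be removed by sketching and Nystr\"om approximation \citep{calandriello17,jezequel19,li23}. We ask how far the rate $\sqrt T$ can be improved on an easy operator-valued kernel by an algorithm which, like ONORMA, only multiplies vectors by kernel blocks.

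The closest lower bounds that we know concern batch problems. \citet{cesa15} bound the number of entries of a scalar kernel matrix that a learner must read. The number of matrix--vector products needed to solve one linear system is classical for deterministic methods \citep{nemirovski83,nesterov04}, and was recently settled for randomized ones \citep{derezinski26,shamir26}. \citet{boulle24} and \citet{derezinski26} also show that low-rank recovery and linear systems become hard when products with the adjoint are unavailable. A regret bound needs a different kind of instance. The learner accumulates products and reuses its earlier work, the comparator has one unit of norm to spend over the whole sequence, and the kernel must be easy on \emph{every} sequence for a learner who knows it. Our contributions are the following; the lower bounds hold when $d$ is large compared with the total number of products.
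\begin{itemize}
\item We construct kernels with minimax regret $O(\log T)$ on which every algorithm that uses only products $K(x_j,x_i)\alpha$ with $i\le j$ has worst-case regret $\Omega(\sqrt T)$. Step sizes, momentum, averaging and iteratively computed implicit updates therefore cannot improve the rate of ONORMA on these kernels (Theorem~\ref{th forward}).
\item We give an algorithm that multiplies $q$ times per round by the block kernel matrix. Given a bound $V\ge1$ on the minimax regret of the kernel, it has regret $O(V+(V^2T\log^2T/q^2)^{1/3})$ in every output dimension (Theorem~\ref{th upper}).
\item We prove that for $V\ge100\log T$ the smaller of this bound and $\sqrt T$ is optimal up to a factor $O(\log^{4/3}T)$, for every $q$ (Theorem~\ref{th lower}).
\end{itemize}

\section{Overview of the problem}

This section fixes the learning problem and the way in which an algorithm may use the kernel.

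\textbf{Notation.}
Let $\x$ be a set and $\y$ a real separable Hilbert space. An operator-valued kernel has the form $K(x,x')=\Phi(x)\Phi(x')^*$, where each $\Phi(x)$ is a bounded operator from a Hilbert space $\w$ to $\y$. The unit ball of its reproducing kernel Hilbert space $\h$ consists of the functions $x\mapsto\Phi(x)w$ with $\|w\|\le1$. Operators carry the operator norm, $\preceq$ is the positive semidefinite order, and $\pi$ is the projection onto the unit ball of $\y$. We write $e_1,e_2,\dots$ for the canonical basis and $\mathbf 1$ for the all-ones vector. The horizon $T\ge3$ is known, logarithms are natural, and $C$ denotes a universal constant.

\textbf{Online learning.}
In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\y$, and then sees $y_t$. We use the two boundedness assumptions of \citet{audiffren13}, with both constants equal to one.

\begin{hyp}\label{hyp k}
$\|K(x,x)\|\le1$ for all $x\in\x$.
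\end{hyp}
\begin{hyp}\label{hyp y}
$\|y_t\|\le1$ for all $t$.
\end{hyp}

The regret is
$$\Reg_T=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{\|f\|_\h\le1}\sum_{t=1}^T\|f(x_t)-y_t\|^2 .$$
The \emph{minimax regret} $V_T(K)$ is the infimum, over randomized algorithms that know $K$, of the supremum of $\E\,\Reg_T$ over fixed sequences satisfying Hypothesis~\ref{hyp y}. For inputs $x_1,\dots,x_T$ and $\lambda>0$, put
$$\Phi_t=\Phi(x_t),\qquad H_t=\Phi_t^*\Phi_t,\qquad A_t=\lambda I+\sum_{i\le t}H_i ,$$
and define
$$\Gamma(\lambda)=\sup_{x_1,\dots,x_T}\ \sum_{t=1}^T\|\Phi_tA_t^{-1}\Phi_t^*\| .$$
This quantity is nonincreasing in $\lambda$. The \emph{ridge solution} on a set of examples is the minimizer of $\lambda\|w\|^2+\sum_i\|\Phi_iw-y_i\|^2$.

\textbf{Access to the kernel.}
The algorithms that we study obtain information on $K$ only from the examples and from the following queries.

\begin{definition}
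A \emph{product} in round $t$ is a query $(i,j,\alpha)$ with $i,j\le t$ and $\alpha\in\y$, made before predicting $\hat y_t$. Its answer is $K(x_j,x_i)\alpha$. A \emph{sweep} is a finite list of products, all chosen before any of them is answered.
\begin{enumerate}
\item A \emph{forward algorithm} may make any number of sweeps, but all its products satisfy $i\le j$.
\item A \emph{$q$-sweep algorithm} makes at most $q$ sweeps per round, with no restriction on the order of $i$ and $j$.
\end{enumerate}
The vectors $\alpha$ and the predictions are arbitrary measurable functions of the past observations and of a random seed. Memory and other computations are free.
\end{definition}

One multiplication by the block kernel matrix is one sweep. Thus $q$-sweep algorithms include $q$ iterations of conjugate gradients on the batch problem in each round, with any warm start. A forward algorithm can apply a block $K(x_j,x_i)$ with $i<j$, but not its adjoint.

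\textbf{The baseline.}
ONORMA is forward and makes one sweep per round. We recall the standard analysis of its update \citep{cesa96}. Let $z,z'\in\y$, $\|y\|\le1$ and $r=y-\pi(z)$. The projection satisfies $\ip{r}{\pi(z)-z}\ge0$, so
\begin{equation}\label{eq clip}
\|y-z'\|^2\ \ge\ 2\ip{r}{y-z'}-\|r\|^2\ \ge\ \|r\|^2-2\ip{r}{z'-z}.
\end{equation}
Take $w_0=0$, $\hat y_t=\pi(\Phi_tw_{t-1})$, $r_t=y_t-\hat y_t$ and $w_t=w_{t-1}+\eta\Phi_t^*r_t$. This is ONORMA with clipping, a constant step and no shrinkage. By \eqref{eq clip}, the regret of round $t$ against $w$ is at most
$$2\ip{\Phi_t^*r_t}{w-w_{t-1}}\le\eta^{-1}\big(\|w-w_{t-1}\|^2-\|w-w_t\|^2\big)+4\eta .$$
With $\eta=1/(2\sqrt T)$ we obtain
\begin{equation}\label{eq baseline}
\Reg_T\le4\sqrt T .
\end{equation}

Section~\ref{sect forward} shows that forward algorithms cannot improve the order of \eqref{eq baseline}, even when $V_T(K)$ is logarithmic. Section~\ref{sect sweep} finds how far $q$-sweep algorithms can.

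\section{Forward algorithms}\label{sect forward}

We start from the usual hard sequence for scalar kernels, which has orthonormal features and labels equal to one. We then add output coordinates whose labels are zero. They make all the operators $H_t$ comparable, which makes the kernel easy. They are also arranged so that forward products never connect a past label to the current one.

\begin{theorem}\label{th forward}
For all $T\ge3$ and $Q\ge1$, there are $d\le CT^3Q$ and a family $\mathcal K$ of kernels with $\x=\{1,\dots,T\}$ and $\y=\R^d$ such that:
\begin{enumerate}
\item every $K\in\mathcal K$ satisfies Hypothesis~\ref{hyp k} and $V_T(K)\le C\log T$;
\item for every forward algorithm that makes at most $Q$ products in total, there are $K\in\mathcal K$ and a fixed sequence satisfying Hypothesis~\ref{hyp y} on which
$$\E\,\Reg_T\ge\sqrt T/500 .$$
\end{enumerate}
\end{theorem}

The proof has three parts. Proposition~\ref{prop ridge} gives a condition under which a kernel is easy. Proposition~\ref{prop hide} reduces lower bounds for arbitrary algorithms to a statement about subspaces. Proposition~\ref{prop haar} provides the example. The first two are used again in Section~\ref{sect sweep}.

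\textbf{Easy kernels.}
The next result is a blocked, operator-valued form of the known analysis of clipped ridge regression \citep{vovk01,zhdanov13}.

\begin{proposition}\label{prop ridge}
Assume Hypotheses~\ref{hyp k} and~\ref{hyp y}.
\begin{enumerate}
\item Split a sequence of at most $T$ examples into consecutive blocks of length at most $n$, and let $\lambda\ge n$. In block $b$, predict $\hat y_t=\pi(\Phi_tw_{b-1})$, where $w_{b-1}$ is the ridge solution on the earlier blocks. Then for all $w\in\w$,
$$\sum_t\|\hat y_t-y_t\|^2\le\sum_t\|\Phi_tw-y_t\|^2+\lambda\|w\|^2+8n\Gamma(\lambda).$$
\item If there is $H\succeq0$ with $H\preceq\Phi(x)^*\Phi(x)\preceq\rho H$ for all $x$, then
$$V_T(K)\le1+8\rho(1+\log T).$$
\end{enumerate}
\end{proposition}

\bpf Let $J_b$ be the minimum of the ridge objective on the first $b$ blocks, so that $J_0=0$. Let $A=\lambda I+\sum H_i$, where the sum runs over the first $b-1$ blocks. The objective on these blocks equals $J_{b-1}+\ip{h}{Ah}$ at the point $w_{b-1}+h$. Put $r_t=y_t-\hat y_t$ and $g=\sum_t\Phi_t^*r_t$, where sums over $t$ run over block $b$. By \eqref{eq clip},
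$$J_b\ge J_{b-1}+\sum_t\|r_t\|^2+\min_h\big(\ip{h}{Ah}-2\ip{g}{h}\big)
=J_{b-1}+\sum_t\|r_t\|^2-\|A^{-1/2}g\|^2 .$$
Within the block, $A_t\preceq A+nI\preceq2A$ and $\|r_t\|\le2$. The Cauchy--Schwarz inequality gives
$$\|A^{-1/2}g\|^2\le4n\sum_t\|\Phi_tA^{-1}\Phi_t^*\|\le8n\sum_t\|\Phi_tA_t^{-1}\Phi_t^*\| .$$
Summing over the blocks proves the first claim.

For the second, $A_t\succeq(t/\rho)H_t$ implies $\|\Phi_tA_t^{-1}\Phi_t^*\|\le\rho/t$. Hence $\Gamma(1)\le\rho(1+\log T)$, and we apply the first claim with $n=\lambda=1$. \epf

\textbf{Hiding the kernel.}
A \emph{template} consists of matrices $\Phi_t\in\R^{D\times N}$ with $\|\Phi_t\|\le1$ and unit vectors $v_t\in\R^D$, for $1\le t\le T$. Its \emph{gain} is
$$G=T-\min_{\|w\|\le1}\sum_{t=1}^T\|\Phi_tw-v_t\|^2 .$$
To a run of an algorithm we attach \emph{reachable spaces} $E_1,\dots,E_T\subset\R^D$. They start at $\{0\}$ and grow by two rules:
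\begin{itemize}
\item when the label of round $t$ is revealed, $v_t$ is added to $E_t$;
\item when a sweep is answered, $\Phi_j\Phi_i^*E_i$ is added to $E_j$ for each of its products $(i,j,\alpha)$, where $E_i$ has its value from before the sweep.
\end{itemize}
These spaces depend on the run only through the indices that are queried. The template is \emph{blind} for a class of algorithms if, in every run allowed by the class and in every round $t$, we have $v_t\perp E_t$ when $\hat y_t$ is predicted.

On a blind template, a prediction in $E_t$ has loss at least one. A general algorithm may leave the reachable spaces, so we hide the template among many copies of itself. Fix an integer $M$ and a unit vector $e\in\R^M$. Let $\y=\R^D\otimes\R^M$ and $\w=\R^N\otimes\R^M$. For orthogonal maps $U=(U_1,\dots,U_T)$ of $\y$, define a kernel on $\x=\{1,\dots,T\}$ and a sequence by
\begin{equation}\label{eq lift}
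\Phi^U(t)=U_t(\Phi_t\otimes I),\qquad x_t=t,\qquad y_t=U_t(v_t\otimes e).
\end{equation}
Hypotheses~\ref{hyp k} and~\ref{hyp y} hold. Moreover $\Phi^U(t)^*\Phi^U(t)=\Phi_t^*\Phi_t\otimes I$, so the condition in part 2 of Proposition~\ref{prop ridge} passes from the template to all these kernels.

Random rotations are a standard way to handle randomized algorithms \citep{woodworth16}, and high multiplicities serve this purpose in \citet{chewi24}. We use a separate rotation for each input, so that the order of $i$ and $j$ matters.

\begin{proposition}\label{prop hide}
Consider a template with gain $G$ that is blind for a class of algorithms. Let $0<\ep\le1$ and $M\ge(1+T/\ep)QD+2$. For every algorithm in the class that makes at most $Q$ products, there is $U$ such that $\E\,\Reg_T\ge G-\ep$ on \eqref{eq lift}.
\end{proposition}

\bpf Draw the $U_t$ independently from the Haar measure. The comparators $w\otimes e$ with $\|w\|\le1$ achieve loss $T-G$ for every $U$. It therefore suffices to show, for each fixed seed, that the loss of the algorithm averaged over $U$ is at least $T-\ep$.

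\emph{Revealing the rotations.} We build an enlarged history that determines everything the algorithm has observed. It contains a subspace $S\subset\R^M$, initially $\{0\}$, and the restriction of each $U_i$ to
$$Z_i=\R^D\otimes S+E_i\otimes e .$$
Whenever $Z_i$ grows, we reveal $U_i$ on the new space. The only other information that we reveal is a preimage $U_i^{-1}\alpha$ of a vector determined by the history, and this preimage is then included in $Z_i$. By invariance of the Haar measure, both operations preserve the following property: given the history, the $U_i$ are independent, and $U_i$ is a uniformly random isometry from $Z_i^\perp$ onto $(U_iZ_i)^\perp$.

A sweep is processed in two stages. In the first, we take its products $(i,j,\alpha)$ one at a time. We reveal $U_i^{-1}\alpha$, view its component orthogonal to $Z_i$ as a $D\times M$ matrix $B$, and add the row space of $B$ to $S$. After this step $U_i^{-1}\alpha\in Z_i$. In the second stage we update the reachable spaces. Each vector $(\Phi_j\Phi_i^*\otimes I)U_i^{-1}\alpha$ then belongs to $Z_j$. Its image under $U_j$, which is the answer, is therefore determined by the history. Likewise, $y_t$ is determined once $v_t$ has been added to $E_t$.

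\emph{The space $S$ stays almost orthogonal to $e$.} Let $P_S$ be the orthogonal projection onto $S$. We bound the increase of $\|P_Se\|^2$ caused by one product. There is none if $e\in S$ or $\alpha\in U_iZ_i$. Otherwise, let $e'$ be the unit vector along $e-P_Se$, and let $S'=(S+\R e)^\perp$. Each product adds at most $D$ dimensions to $S$, so $m=\dim S'\ge M-(Q-1)D-1$. We have
$$Z_i^\perp=(E_i^\perp\otimes e')\oplus(\R^D\otimes S').$$
The direction of $B$ is uniform in this space. Its row space is thus distributed as that of $g\,e'^{\top}+X$, where $g$ and $X$ are independent standard Gaussian elements of $E_i^\perp$ and $\R^D\otimes S'$. This row space is orthogonal to $S$. The increase is therefore at most the squared norm of the projection of $e'$ onto it, namely
$$g^\top(gg^\top+XX^\top)^{-1}g\ \le\ g^\top(XX^\top)^{-1}g .$$
The mean of the inverse Wishart matrix $(XX^\top)^{-1}$ is $I/(m-D-1)$. So the conditional expectation of the increase is at most $D/(M-QD-2)\le\ep/(TQ)$. Consequently $\E\|P_Se\|^2\le\ep/T$ at the time of each prediction.

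\emph{The loss.} When $\hat y_t$ is predicted, $v_t\perp E_t$. The projection of $v_t\otimes e$ onto $Z_t$ is then $v_t\otimes P_Se$, and $U_t$ maps the remaining component to a vector with conditional mean zero. The conditional mean $\bar y_t$ of $y_t$ thus has norm $\|P_Se\|$. Since $\hat y_t$ is determined by the history, its conditional expected loss is
$$1-2\ip{\hat y_t}{\bar y_t}+\|\hat y_t\|^2\ \ge\ 1-\|P_Se\|^2 .$$
Taking expectations and summing over $t$ gives $T-\ep$. \epf

\textbf{The example.}
We need a quadratic form that is small on constant vectors and changes by only a bounded factor when the past is cut off from the future. We use a dyadic version of the Sobolev norm of order $1/4$. The idea comes from the classical fact that cutting is a bounded operation on Sobolev spaces of order between $0$ and $1/2$ \citep{strichartz67}.

\begin{proposition}\label{prop haar}
There is a template with $D=N<2T$ and gain at least $\sqrt T/483$ that is blind for forward algorithms and satisfies $\frac13H\preceq\Phi_t^*\Phi_t\preceq341H$ for some $H\succ0$ and all $t$.
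\end{proposition}

\bpf Let $N=2^J$ with $T\le N<2T$. The Haar basis of $\R^N$ consists of $\mathbf 1/\sqrt N$ and one vector for each dyadic interval of length $2^j$, $1\le j\le J$. This vector equals $2^{-j/2}$ on the left half of the interval, $-2^{-j/2}$ on the right half, and zero elsewhere. We say that it has level $j$, and we give level $J$ to the constant vector. Define $H$ by $Hh=2^{-j/2}h$ for each basis vector $h$ of level $j$. Then $0\prec H\preceq I$. Write $\|w\|_H^2=\ip{w}{Hw}$.

Let $P_{<t}$ and $P_{>t}$ be the projections onto the coordinates below and above $t$. Set
$$H_t=P_{<t}HP_{<t}+e_te_t^\top+P_{>t}HP_{>t},\qquad\Phi_t=H_t^{1/2},\qquad v_t=e_t .$$
The matrix $H_t$ is block diagonal, so $\|\Phi_t\|\le1$ and $\Phi_te_t=e_t$.

\emph{Comparability.} Let $P$ be $P_{<t}$ or $P_{>t}$. A basis vector whose support lies on one side of the cut is fixed or annihilated by $P$. The other basis vectors therefore span a subspace that is invariant under both $P$ and $H$. Apart from the constant vector, there is at most one of them at each level. If $h,h'$ are two of them, with levels $j,j'$, then
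$$|\ip{Ph}{h'}|\le2^{\min(j,j')}\,2^{-(j+j')/2}=2^{-|j-j'|/2}.$$
The corresponding entry of $H^{1/2}PH^{-1/2}$ has absolute value at most $2^{-|j-j'|/4}$. In the Haar basis, all absolute row and column sums of this matrix are thus at most $1+\sum_{k\in\mathbb Z}2^{-|k|/4}<13$. Hence $\|Pw\|_H\le13\|w\|_H$. Next,
$$w(t)^2\le\ip{e_t}{H^{-1}e_t}\,\|w\|_H^2=\Big(2^{-J/2}+\sum_{j=1}^J2^{-j/2}\Big)\|w\|_H^2\le3\|w\|_H^2 .$$
Together these bounds give $H_t\preceq(2\cdot13^2+3)H=341H$. Conversely, $w=P_{<t}w+w(t)e_t+P_{>t}w$ and $\|e_t\|_H\le1$, so $H\preceq3H_t$.

\emph{Blindness.} Let $F_k$ be the span of $e_1,\dots,e_k$, with $F_0=\{0\}$. The symmetric matrix $\Phi_t$ preserves both $F_{t-1}$ and $F_t$. We claim that $E_t\subset F_{t-1}$ until the label of round $t$ is revealed, and $E_t\subset F_t$ afterwards. Revealing a label preserves the claim, and so does a product with $i=j$. For a product with $i<j$,
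$$\Phi_j\Phi_i^*E_i\subset\Phi_jF_i\subset\Phi_jF_{j-1}\subset F_{j-1}.$$
This proves the claim, and blindness follows from $e_t\perp F_{t-1}$.

\emph{Gain.} For $w=a\mathbf 1/\sqrt N$ we have $\|w\|_H^2=a^2/\sqrt N$, so
\begin{equation}\label{eq gain}
T-\sum_{t=1}^T\|\Phi_tw-e_t\|^2=\sum_{t=1}^T\big(2w(t)-\ip{w}{H_tw}\big)\ge\frac{T}{\sqrt N}\,(2a-341a^2).
\end{equation}
For $a=1/341$ this is at least $\sqrt T/(341\sqrt2)\ge\sqrt T/483$. \epf

\bpfof{Theorem~\ref{th forward}} Let $\mathcal K$ be the family \eqref{eq lift} built on this template, with $\ep=10^{-5}$ and the smallest $M$ allowed by Proposition~\ref{prop hide}. Then $d=DM\le CT^3Q$. The first claim follows from Proposition~\ref{prop ridge} with $\rho=1023$. The second follows from Proposition~\ref{prop hide}, since $\sqrt T/483-\ep\ge\sqrt T/500$. \epf

\textbf{Regularized error.}
The example also applies to the regularized loss $\frac12\|f(x)-y\|^2+\frac\mu2\|f\|_\h^2$ of \citet{audiffren13}, with each hypothesis evaluated on the next example. On the instance above, the learner's expected cumulative loss is at least $(T-\ep)/2$. Subtract $\mu Ta^2$ from \eqref{eq gain} and optimize over $a$. The expected excess over the batch regularized solution is then at least
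$$\frac{1}{4(341/\sqrt T+\mu)}-\frac\ep2 .$$
For $\mu\le1$ this is of order $\min\{\sqrt T,1/\mu\}$.

\textbf{Complexity analysis.}
Some relation between $d$ and $Q$ is necessary. With $dt$ forward products in a single sweep of round $t$, an algorithm can read the new blocks in full and run exact ridge regression. By Propositions~\ref{prop ridge} and~\ref{prop leverage}, a suitable $\lambda$ then gives regret $O(1+V_T(K))$. For $d=1$ this takes only $t$ products, so Theorems~\ref{th forward} and~\ref{th lower} have no scalar-valued counterpart. For ONORMA itself the hiding step is not needed: its coefficients and predictions stay in the reachable spaces, so the explicit kernel of Proposition~\ref{prop haar}, with $d<2T$, already forces regret $\sqrt T/483$.

\section{Sweep algorithms}\label{sect sweep}

With products in both directions, the ridge system can be solved iteratively. If only $q$ sweeps are available per round, one solve is spread over $n$ rounds and its result arrives late. Algorithm~1 handles this delay by treating odd and even blocks separately, a device due to \citet{weinberger02}. A larger $\lambda$ shortens the solve but increases the bias.

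We use the standard estimate for Chebyshev iteration \citep[Chapters 6 and 12]{saad03}. For $\lambda>0$ and $k\ge1$, there is a polynomial $p_k$ of degree less than $k$ such that
\begin{equation}\label{eq cheb}
\max_{0\le s\le T}|1-(s+\lambda)p_k(s)|\le2\exp\Big(-\frac{2k}{\sqrt{1+T/\lambda}}\Big).
\end{equation}

\begin{table}[ht]
\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 1} \ \ Delayed ridge regression\\
\hline\\[-0.7em]
\textbf{Input:} horizon $T$, number of sweeps $q$, bound $V$\\[0.1cm]
\textbf{Initialization:} $n=\lceil(T\log^2T/(Vq^2))^{1/3}\rceil$ and $\lambda=36nV$. Cut the rounds into blocks of length $n$, the last one possibly shorter. Let $I_b$ be the union of blocks $b,b-2,b-4,\dots$, with $I_b=\emptyset$ for $b\le0$.\\[0.1cm]
\textbf{During block $b$,} in parallel:\\[0.1cm]
\quad 1. \textbf{Predict:} $\hat y_t=\pi\big(\sum_{i\in I_{b-2}}K(x_t,x_i)\alpha^{b-2}_i\big)$.\\[0.1cm]
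\quad 2. \textbf{Solve:} using the $nq$ sweeps of the block, compute $\alpha^{b-1}=p_{nq}(\mathbf K)\mathbf y$, where $\mathbf K$ and $\mathbf y$ are the block kernel matrix and the labels of $I_{b-1}$. Skip this step in the last block.\\[0.1cm]
\hline
\end{tabular}
\end{center}
\end{table}

The products of step 1 are placed in the first sweep of each round, so Algorithm~1 is a deterministic $q$-sweep algorithm.

\textbf{Cumulative error bounds.}
The upper bound holds for every bounded kernel, including when $\dim\y=\infty$.

\begin{theorem}\label{th upper}
Assume Hypotheses~\ref{hyp k} and~\ref{hyp y}. Let $q\ge1$ be an integer and $V\ge\max\{1,V_T(K)\}$. Then Algorithm~1 satisfies
$$\Reg_T\le224\left(V+\Big(\frac{V^2T\log^2T}{q^2}\Big)^{1/3}\right).$$
\end{theorem}

In large output dimension there is a matching lower bound.

\begin{theorem}\label{th lower}
Let $T\ge3$ and $q,Q\ge1$ be integers, let $V\ge100\log T$, and put $\nu=V/(100\log T)$. There are $d\le Cq^2T^3Q$ and a family $\mathcal K$ of kernels with $\x=\{1,\dots,T\}$ and $\y=\R^d$ such that:
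\begin{enumerate}
\item every $K\in\mathcal K$ satisfies Hypothesis~\ref{hyp k} and $V_T(K)\le V$;
\item for every $q$-sweep algorithm that makes at most $Q$ products in total, there are $K\in\mathcal K$ and a fixed sequence satisfying Hypothesis~\ref{hyp y} on which
$$\E\,\Reg_T\ge\frac14\min\left\{\sqrt T,\ \max\Big\{\nu,\Big(\frac{\nu^2T}{q^2}\Big)^{1/3}\Big\}\right\}.$$
\end{enumerate}
\end{theorem}

Theorem~\ref{th upper} rests on Proposition~\ref{prop leverage}, which bounds $\Gamma$ by the minimax regret. Theorem~\ref{th lower} rests on the template of Proposition~\ref{prop chain}.

\begin{proposition}\label{prop leverage}
If Hypothesis~\ref{hyp k} holds and $V\ge\max\{1,V_T(K)\}$, then $\Gamma(\lambda)\le9V$ for all $\lambda\ge36V$.
\end{proposition}

\bpf By monotonicity we may take $\lambda=36V$. Suppose that $\Gamma(\lambda)>\lambda/4$. There are then inputs $x_t$ and unit vectors $u_t\in\y$ such that the numbers $l_t=\ip{u_t}{\Phi_tA_t^{-1}\Phi_t^*u_t}$ have sum greater than $\lambda/4$. Since $0\le l_t\le1/\lambda$, there is $m\le T$ with $\lambda/4<\sum_{t\le m}l_t\le\lambda/2$.

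Let $\sigma_t$ be independent uniform signs, and define a martingale by
$$w_0=0,\qquad w_t=w_{t-1}+\tfrac12\sigma_tA_t^{-1}\Phi_t^*u_t .$$
Its increments have squared norm at most $l_t/(4\lambda)\le1/4$. Let $\tau$ be the first $t\le m$ with $\|w_t\|>1/2$, or $m$ if there is none. Then $\|w_\tau\|\le1$. Since $\E\|w_m\|^2\le1/8$, Doob's inequality shows that $\tau=m$ with probability at least $1/2$.

Choose the labels
$$y_t=\Phi_tw_{t-1}+\tfrac12\sigma_tu_t\quad(t\le\tau),\qquad y_t=\Phi_tw_\tau\quad(t>\tau).$$
They satisfy Hypothesis~\ref{hyp y} and do not depend on the learner. The event $\{t\le\tau\}$ is determined by $\sigma_1,\dots,\sigma_{t-1}$, so every learner has expected loss at least $\E\tau/4$.

For the comparator we use the recursion behind the ridge identity of \citet{zhdanov13}. The function
$$h\mapsto\ip{h}{A_{t-1}h}+\|\Phi_th-\tfrac12\sigma_tu_t\|^2$$
has minimum $(1-l_t)/4$, attained at $h=w_t-w_{t-1}$. By induction, for $t\le\tau$ the vector $w_t$ is the ridge solution on the first $t$ examples, and the minimal objective is $\sum_{i\le t}(1-l_i)/4$. The total loss of $w_\tau$ is therefore at most $\sum_{t\le\tau}(1-l_t)/4$. It follows that
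$$V_T(K)\ge\frac14\,\E\sum_{t\le\tau}l_t\ge\frac\lambda{32}>V,$$
which is a contradiction. \epf

\bpfof{Theorem~\ref{th upper}} By the definition of $n$, it suffices to prove $\Reg_T\le224nV$. Every loss is at most $4$, so this holds if $\lambda>T$. Assume that $\lambda\le T$.

Suppose first that step 2 returns the exact coefficients $(\mathbf K+\lambda I)^{-1}\mathbf y$. Apply Proposition~\ref{prop ridge} to the odd blocks and to the even blocks, with the same comparator. With Proposition~\ref{prop leverage}, the regret is at most
$$2\lambda+16n\Gamma(\lambda)\le72nV+144nV=216nV .$$

It remains to bound the error of the solver. Put $k=nq$. The choice of $n$ gives $\lambda\ge36T\log^2T/k^2$, and so $\sqrt{1+T/\lambda}\le\sqrt{2T/\lambda}\le k/\log T$. The right side of \eqref{eq cheb} is thus at most $\delta=2T^{-2}$. Let $\beta$ be the difference between the computed and exact coefficients. Since $0\preceq\mathbf K\preceq TI$, the squared distance in $\h$ between the corresponding functions is
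$$\ip{\beta}{\mathbf K\beta}\le\delta^2\|\mathbf y\|^2\max_{s\ge0}\frac{s}{(s+\lambda)^2}\le\delta^2T .$$
The map $z\mapsto\|\pi(z)-y_t\|^2$ is $4$-Lipschitz. The total loss therefore changes by at most $4\delta T^{3/2}\le8\le8nV$. \epf

\textbf{A moving source.}
The lower bound uses the tridiagonal matrix of \citet{nesterov04}, through which information travels by one coordinate per multiplication. We let the support of the label's feature move along this chain faster than the sweeps can follow.

\begin{proposition}\label{prop chain}
Let $q\ge1$ be an integer and $1\le R\le\sqrt T$. There is a template with $D=4qT$ and gain at least $0.3R$ that is blind for $q$-sweep algorithms and satisfies $H\preceq\Phi_t^*\Phi_t\preceq\rho H$ for some $H\succ0$ and all $t$, where
$$\rho=2+4\min\{R,\ qR^{3/2}/\sqrt T\}.$$
\end{proposition}

\bpf Let $N=2qT$. Define $\nabla:\R^N\to\R^{N-1}$ by $(\nabla w)(k)=w(k+1)-w(k)$, so that $\|\nabla\|\le2$. Let $\varphi_t\in\R^N$ be the unit vector that equals $q^{-1/2}$ on the coordinates $(2t-1)q+1,\dots,2tq$ and zero elsewhere. Set
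$$\Phi_tw=\Big(\frac{R}{2\sqrt T}\ip{\varphi_t}{w},\ \ \frac14\nabla w,\ \ \frac12\sqrt{\frac RT}\,w\Big)\in\R^{2N},\qquad v_t=(1,0,0).$$
Then
$$H_t=H+\frac{R^2}{4T}\varphi_t\varphi_t^\top,\qquad H=\frac1{16}\nabla^*\nabla+\frac R{4T}I ,$$
and $\|H_t\|\le3/4$.

\emph{Comparability.} Let $\ip{w}{Hw}=1$, so that $\|w\|^2\le4T/R$ and $\|\nabla w\|\le4$. From $\ip{\varphi_t}{w}^2\le\|w\|^2$ we get $H_t\preceq(1+R)H$. For a second bound, some coordinate of $w$ has square at most $\|w\|^2/N$. Summing differences of squares from this coordinate gives
$$\max_kw(k)^2\le\|w\|^2/N+2\|w\|\,\|\nabla w\| .$$
Therefore
$$\frac{R^2}{4T}\ip{\varphi_t}{w}^2\le\frac{R^2}{4T}\,q\max_kw(k)^2\le\frac{R^2}{4T}\Big(\frac2R+16q\sqrt{\frac TR}\Big)\le1+\frac{4qR^{3/2}}{\sqrt T}.$$
The two bounds together give $H_t\preceq\rho H$.

\emph{Blindness.} Let $F_k$ again be the span of $e_1,\dots,e_k$. The matrix $H$ is tridiagonal, so $HF_k\subset F_{k+1}$. We claim that after $s\le q$ sweeps of round $t$, with $k=2(t-1)q+s$,
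$$E_i\subset\Phi_iF_k+\R v_i\quad(i<t),\qquad E_t\subset\Phi_tF_k .$$
This holds at the start. For such $k$, we have $\varphi_i\in F_k$ when $i<t$, and $\varphi_t\perp F_k$. Since $\Phi_i^*v_i$ is a multiple of $\varphi_i$, the claim implies $\Phi_i^*E_i\subset F_{k+1}$ for all $i\le t$. The next sweep thus adds to $E_j$ only vectors of $\Phi_jF_{k+1}$, which preserves the claim. Revealing the label and passing to round $t+1$ also preserves it, because $k$ increases and $E_{t+1}=\{0\}$. This proves the claim. Finally, $\varphi_t\perp F_k$ means that $v_t\perp\Phi_tF_k$.

\emph{Gain.} For $w=\mathbf 1/\sqrt N$ we have $\nabla w=0$ and $\ip{\varphi_t}{w}=1/\sqrt{2T}$. Hence
$$T-\sum_{t=1}^T\|\Phi_tw-v_t\|^2=\frac R{\sqrt2}-\frac{R^2}{8T}-\frac R4\ge0.3R .$$
\epf

\bpfof{Theorem~\ref{th lower}} Take
$$R=\min\big\{\sqrt T,\ \max\{\nu,(\nu^2T/q^2)^{1/3}\}\big\}\ge1 .$$
Let $\mathcal K$ be the family \eqref{eq lift} built on Proposition~\ref{prop chain}, with $\ep=1/20$ and the smallest admissible $M$. Then $d=DM\le Cq^2T^3Q$. By the choice of $R$, either $R\le\nu$ or $qR^{3/2}/\sqrt T\le\nu$, so $\rho\le6\nu$. Proposition~\ref{prop ridge} gives
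$$V_T(K)\le1+48\nu(1+\log T)\le100\nu\log T=V .$$
Proposition~\ref{prop hide} gives expected regret at least $0.3R-\ep\ge R/4$. \epf

\textbf{Complexity analysis.}
Algorithm~1 makes at most $qt^2+t$ products in round $t$, whatever the output dimension. Fix any total budget $Q\ge2qT^3$ that does not depend on $d$, and let $V\ge100\log T$. By \eqref{eq baseline} and Theorems~\ref{th upper} and~\ref{th lower}, the best regret that a $q$-sweep algorithm can guarantee on all kernels satisfying Hypothesis~\ref{hyp k} and $V_T(K)\le V$ is
$$\min\Big\{\sqrt T,\ V+\Big(\frac{V^2T}{q^2}\Big)^{1/3}\Big\},$$
with upper and lower bounds that differ by a factor $O(\log^{4/3}T)$. Up to logarithmic factors, this has three consequences.
\begin{itemize}
\item When $V$ is polylogarithmic, one sweep per round gives regret $T^{1/3}$, and this is optimal. Forward sweeps, however many, give only $\sqrt T$.
\item One sweep per round improves on the guarantee $\sqrt T$ exactly when $V$ is below $T^{1/4}$.
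\item When $V\le T^{\gamma}$ for a fixed $\gamma<1/2$, guaranteeing regret of order $V$ takes $\sqrt{T/V}$ sweeps per round. By \eqref{eq cheb}, this many sweeps suffice to solve the ridge system with $\lambda$ of order $V$ from scratch in every round. Warm starts therefore save at most logarithmic factors in the worst case.
\end{itemize}

\section{Conclusion}

We determined how far the rate of ONORMA for least squares can be improved by algorithms that see an operator-valued kernel only through products with vectors, in large output dimension. Forward products give $\Theta(\sqrt T)$, even over kernels whose minimax regret is logarithmic. Products in both directions give a cube-root law in the number of sweeps and the minimax regret, tight up to logarithmic factors. The lower bounds are worst-case statements. The hard kernels depend on the horizon, the data are not identically distributed, and the learner has no feature map or other side information about the kernel. Two questions remain: 1) whether the logarithmic gap between Theorems~\ref{th upper} and~\ref{th lower} can be closed, and 2) what the optimal regret is when individual products, rather than sweeps, are counted.

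\end{document}
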